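# Type 1 Oscillators With Partly Asymmetric Coupling: A Sharp Window for Phase Locking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Sakaguchi–Kuramoto oscillators with phase delay $\pi/2$. Each oscillator drives every slower one with strength $K$ and every faster one with strength $bK$. For $b=1$ there is no stable locking. For $b=0$ and equally spaced frequencies, Sander showed that the whole population locks once $K$ exceeds the spread of the frequencies. We prove that for fixed $b$ and large $N$ there is a sharp transition between these extremes, at $b_c=0.12837\ldots$. If $b_c<b<1$, a locally stable state with all the oscillators locked exists as soon as $NK$ exceeds a constant, depending on $b$, times the spread. If $0<b<b_c$, every such state is linearly unstable, whatever the coupling strength and the frequencies.

## I. INTRODUCTION

This paper asks how much asymmetry is needed to lock oscillators that cannot synchronize under symmetric coupling. We use the Sakaguchi–Kuramoto equations [1]:

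$$\dot\theta_l=\omega_l-\sum_jK_{lj}\sin(\theta_l-\theta_j+\alpha).\tag{1}$$

We take $\alpha=\pi/2$, which models neurons with a Type 1 phase response curve. If $K_{lj}$ is symmetric, the flow then preserves volume, and no locked state can attract. For identical oscillators with uniform coupling it is even integrable [2]. For uniformly distributed frequencies, the coupling needed for complete locking diverges as $\alpha\to\pi/2$ [3].

Spike-timing dependent plasticity tends to strengthen the connections from fast neurons to slow ones [4]. Aktay, Sander and Zochowski [5] observed numerically that this asymmetry lets Type 1 oscillators lock. Sander [6] explained the effect in a model where the slow-to-fast connections are absent and the frequencies are equally spaced. There all $N$ oscillators lock exactly when the strength of a *single* connection is at least the whole spread of the frequencies. He asked what happens when the coupling matrix also has a symmetric part.

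We answer this question for complete locking in large populations, with arbitrary frequencies. Let $b$ be the ratio of backward to forward coupling, held fixed as $N$ grows. For $0.12837\ldots<b<1$, a locally stable locked state exists at a coupling of order $1/N$, as in the ordinary Kuramoto model. Thus any slight asymmetry is enough, and it lowers the threshold of the one-way model by a factor of order $N$. For $0<b<0.12837\ldots$, no coupling strength gives a stable completely locked state. In particular, the one-way locked state does not survive a small fixed feedback when $N$ is large.

Stable waves of identical oscillators with asymmetric coupling are known on lattices [7] and on directed rings [8], where Fourier modes diagonalize the problem. Reference [7] includes direction-dependent cosine couplings. Our model has no such symmetry, and the negative result has to cover every locked state.

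We represent a state by a plane polygon, extending Sander's computation of the moduli of partial sums [6]. The antisymmetric part of the coupling is the gradient of the signed area, a function studied for linkages in [9]. The exponential weight in Sec. IV B is the imaginary gauge transformation of Hatano and Nelson [10]. Inequality (19) is in the spirit of Deift and Simon [11].

## II. MODEL DEFINITION

Number the oscillators so that $\omega_0\ge\omega_1\ge\dots\ge\omega_{N-1}$. Ties are allowed, and nothing else is assumed about the frequencies. Their spread is $W=\omega_0-\omega_{N-1}$. For $K>0$ and $0<b<1$ the equations are:

$$\dot\theta_l=\omega_l-K\sum_{j<l}\cos(\theta_l-\theta_j)-bK\sum_{j>l}\cos(\theta_l-\theta_j).\tag{2}$$

A *locked state* is a solution in which all $N$ phases advance at the same constant rate. Its Jacobian has a zero eigenvalue, which comes from shifting all the phases. We call the state *stable* if the other $N-1$ eigenvalues have negative real part. It then attracts nearby solutions exponentially, up to a common shift. We call it *unstable* if some eigenvalue has positive real part.

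We write

$$\mu=1/b,\qquad h=\log\mu,\qquad A(t)=\sqrt{t^2-1}-\arccos(1/t)\quad(t\ge1).$$

Note that $A'(t)=\sqrt{1-t^{-2}}$ and $A(t)>t-\pi/2$. Define $\mu_c=1/b_c$ by $A(\mu_c)=2\pi$. Then $\mu_c=7.7897\ldots$ and $b_c=0.12837\ldots$. Equivalently, $b_c=\cos\phi$, where $\phi=7.7252\ldots$ is the second positive root of $\tan\phi=\phi$.

## III. RESULTS

**Theorem.**

*(a) Let $b_c<b<1$. There are constants $C$ and $N_0$, depending only on $b$, such that Eq. (2) has a stable locked state whenever $N\ge N_0$ and $NK\ge CW$.*

*(b) Let $0<b<b_c$. There is a constant $N_0$, depending only on $b$, such that for $N\ge N_0$ every locked state of Eq. (2) is unstable, for every $K>0$ and all $\omega_0\ge\dots\ge\omega_{N-1}$.*

The order $1/N$ in (a) is optimal, since by Eq. (2) locking requires $W\le2NK$.

The state in (a) has an explicit limiting form. The function $A(\mu a)-A(a)$ increases from $A(\mu)$ to infinity on $a\ge1$. So for $\mu<\mu_c$ it equals $2\pi$ at exactly one $a>1$. With this $a$, put

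$$\phi(x)=\sqrt{a^2-1+a^2(\mu^2-1)x}.\tag{3}$$

As $N\to\infty$ and $W/(NK)\to0$, the lag $\theta_0-\theta_l$ approaches $\phi(l/N)-\phi(0)$, uniformly in $l$. The phases therefore form a wave which runs down the hierarchy and covers a little more than one cycle.

## IV. ANALYTICAL TREATMENT

### A. The polygon and the transfer matrix

Put $z_l=e^{i\theta_l}$ and

$$P_l=\sum_{j<l}z_j+\frac1{\mu-1}\sum_jz_j,\qquad l=0,\dots,N.$$

These points are the vertices of an open polygon with unit edges $z_l$, and $P_N=\mu P_0$. Every polygon with these two properties arises in this way.

Let $r_l=|P_l|$, and define real numbers $c_l,u_l$ by

$$P_l=z_l(c_l-\tfrac12+iu_l),\qquad P_{l+1}=z_l(c_l+\tfrac12+iu_l).\tag{4}$$

Then $r_{l+1}^2-r_l^2=2c_l$. The edge $z_l$ runs clockwise about the origin when $u_l>0$.

Measure time in units of $1/[K(1-b)]$, and put $\Omega_l=\omega_l/[K(1-b)]$. In a suitable rotating frame, Eq. (2) becomes:

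$$\dot\theta_l=\Omega_l-c_l.\tag{5}$$

So a state is locked exactly when $c_l-\Omega_l$ is independent of $l$. In that case $c_l$ is nonincreasing.

The Jacobian is $J=J(\mu)$, where

$$J(\nu)_{lj}=-u_l\delta_{lj}+\Big[\frac{\operatorname{sgn}(l-j)}2+\frac{\nu+1}{2(\nu-1)}\Big]\sin(\theta_j-\theta_l).\tag{6}$$

Its symmetric part is $S=J(-1)$. Regard $z_l$ and $z_l^\perp=iz_l$ as real column vectors, and define

$$M_l=1-\frac{z_l^\perp z_l^T}{\lambda+u_l},\qquad M=M_{N-1}\cdots M_0,\qquad D(\lambda)=\operatorname{tr}M.$$

Let $\mathsf Z$ and $\mathsf Z^\perp$ be the $2\times N$ matrices with columns $z_l$ and $z_l^\perp$. Then $J(\nu)=J(\infty)-\mathsf Z^T\mathsf Z^\perp/(\nu-1)$. The matrix $J(\infty)$ is triangular, and forward substitution gives $M=1-\mathsf Z^\perp(\lambda-J(\infty))^{-1}\mathsf Z^T$. Since $\det M=1$, the determinant formula for a perturbation of rank two gives:

$$\det(\lambda-J(\nu))=\frac{\nu+\nu^{-1}-D(\lambda)}{\nu+\nu^{-1}-2}\prod_l(\lambda+u_l).\tag{7}$$

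If $|\nu|=1$ and $\nu\ne1$, then $J(\nu)$ is Hermitian. Hence *$D$ takes no value in $[-2,2)$ off the real axis.* Also $D(\infty)=2$. We write $D_0=\mu+1/\mu$.

### B. Moderate asymmetry: $b_c<b<1$

#### 1. The locked state

All limits in this subsection are for $N\to\infty$ and $W/(NK)\to0$. For a trial value $a>1$, put $\bar c=2/[a^2(\mu^2-1)]$ and

$$c_l=N\bar c+\Omega_l-\frac1N\sum_j\Omega_j,\qquad r_l^2=(Na\bar c)^2+2\sum_{j<l}c_j,\qquad u_l=\sqrt{r_l^2-(c_l-\tfrac12)^2}.$$

Then $r_N=\mu r_0$, and $u_l/N-\bar c\,\phi(l/N)\to0$, with $\phi$ as in Eq. (3). The convergence is uniform in $l$ and locally uniform in $a$.

Equation (4) now builds a polygon, one edge at a time. The angle that it sweeps about the origin is continuous in $a$ and tends to

$$\int_{\phi(0)}^{\phi(1)}\frac{\phi^2\,d\phi}{1+\phi^2}=A(\mu a)-A(a).$$

By the intermediate value theorem, the swept angle is exactly $2\pi$ for some $a$ that tends to the value in Sec. III. Then $P_N=\mu P_0$, and we have a locked state. By Eq. (4), its phases approach $-\phi(l/N)$, up to a constant.

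The range of $\phi$ has length $2\pi+\chi$, where $\chi=\arccos(1/\mu a)-\arccos(1/a)$. We have $\cos\chi\ge1/(\mu a^2)+1-1/a^2\ge1/\mu$. Therefore

$$0<\chi<\arccos b_c<1.4421,\qquad \epsilon:=h/2\pi<0.3268.$$

#### 2. Stability

Let $\dot v=Jv$, and consider $V=\sum_le^{2\epsilon\theta_l}(v_l-\bar v)^2$, where $\bar v$ is the mean with the same weights. Put $F_l=e^{\epsilon\theta_l}u_l(v_l-\bar v)$. Since $J$ annihilates constants, Eq. (6) gives

$$\frac{\dot V}2=-\sum_l\frac{F_l^2}{u_l}+\sum_{l,j}G(\theta_l-\theta_j)\frac{F_lF_j}{u_lu_j},\qquad G(d)=\frac{\sin|d|\,\sinh\epsilon(\pi-|d|)}{2\sinh\epsilon\pi}.$$

Here we used that $\theta_l$ decreases with $l$, which follows from Eq. (4). The definition of $\bar v$ says that $\sum_le^{\epsilon\theta_l}F_l/u_l=0$.

In the limit, $1/u_l$ becomes $d\phi$. The kernel, the weights and the constraint converge uniformly as functions of $l/N$. Shift the range of $\phi$ to $[-\ell,\ell]$, with $\ell=\pi+\chi/2$. It is then enough to prove:

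$$\iint G(\phi-\phi')F(\phi)F(\phi')\le0.98\int F^2\quad\text{whenever}\quad\int e^{-\epsilon\phi}F=0.\tag{8}$$

On $|d|\le2\pi$, the kernel $G$ agrees with a $2\pi$-periodic function. Its Fourier coefficients are

$$\int_0^{2\pi}G(t)\cos nt\,dt=\operatorname{Re}\frac1{1+(\epsilon+in)^2}.$$

This is at most $1$ for $n=0$, at most $1/4$ for $n=1$, and negative for $n\ge2$. At $|d|=2\pi+t$, the kernel differs from the periodic function by $-\sin t\cosh\epsilon t$.

Let $B$ be the operator on $L^2(0,\chi)$ with kernel $\sin t\cosh\epsilon t$, where $t=(\chi-y-y')_+$. Split $F$ into even and odd parts $F_e,F_o$, and put $f_e(y)=F_e(\ell-y)$ and $f_o(y)=F_o(\ell-y)$. The left side of Eq. (8) is then at most $Q_0+Q_e+Q_o$, where

$$Q_0=\frac3{8\pi}\Big(\int F\Big)^2,\qquad Q_o=\frac1{4\pi}\Big(\int F_o\sin\phi\Big)^2+2\langle f_o,Bf_o\rangle,$$

$$Q_e=\frac1{8\pi}\Big[\Big(\int F_e\Big)^2+2\Big(\int F_e\cos\phi\Big)^2\Big]-2\langle f_e,Bf_e\rangle.$$

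*The term $Q_0$.* Project the constant function orthogonally to $e^{-\epsilon\phi}$. This gives

$$Q_0\le\frac{3\ell}{4\pi}\Big(1-\frac{\tanh\epsilon\ell}{\epsilon\ell}\Big)\int F^2\le0.31\int F^2.$$

*The term $Q_e$.* The Gram matrix of $1$ and $\sqrt2\cos\phi$ is $2\pi$ times the identity, plus a positive matrix of trace at most $3\chi$. So the first part of $Q_e$ is at most $0.423\int F_e^2$.

For the second part, note that $0\le t-\sin t\cosh\epsilon t\le t^3/6$. Thus $B$ is within $\chi^4/(6\sqrt{56})<0.097$, in Hilbert–Schmidt norm, of the operator with kernel $(\chi-y-y')_+$. An eigenfunction of the latter satisfies $\lambda^2f''''=f$, with $f=f'=0$ at $\chi$ and $f''=f'''=0$ at $0$. This is the cantilever problem. The eigenvalues have the distinct moduli $\chi^2/k_j^2$, where $k_1=1.875\ldots$, $k_2=4.694\ldots$, and so on, solve $\cos k\cosh k=-1$. The first eigenvalue is positive because the kernel is nonnegative. The others exceed $-0.095$. Hence $Q_e\le0.62\int F_e^2$.

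*The term $Q_o$.* The Hilbert–Schmidt norm of $B$ is at most $\chi^2/\sqrt{12}<0.601$. Let $\rho=0.069$ on the two end intervals $|\phi|\ge\ell-\chi$, and let $\rho=0.67$ between them. Then

$$\int\frac{\sin^2\phi}\rho\le\frac\pi{0.67}+\frac{\chi-\sin\chi}{0.069}<4\pi.$$

By Cauchy–Schwarz, the first part of $Q_o$ is at most $\int\rho F_o^2$. Hence $Q_o\le0.67\int F_o^2$.

Adding the three bounds gives Eq. (8). Thus $V$ decays exponentially, which proves part (a).

### C. Strong asymmetry: $0<b<b_c$

Suppose that (b) is false. Then there is a sequence of locked states, with $N\to\infty$, for which $J$ has no eigenvalue with $\operatorname{Re}\lambda>0$. We pass to subsequences freely. The letter $C$ denotes constants independent of $N$.

We will show that the polygons converge to a curve which winds at least twice about the origin. We then show that every such curve has an unstable mode.

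#### 1. The size of the polygon

By Eq. (4),

$$u_l^2-u_{l-1}^2=(c_{l-1}+c_l)(1+c_{l-1}-c_l).\tag{9}$$

Let $U=\max|u_l|$. If $U=0$, then Eq. (9) and monotonicity force $c_l\equiv0$. This gives $r_0=r_N=1/2$, which is impossible. So $U>0$.

Equation (9) says that $u_l^2$ is a concave function of $l-c_l$, with slopes $c_{l-1}+c_l$. The variable $l-c_l$ has steps at least $1$ and total range at most $CN$. With $d_l=\min(l,N-1-l)$, we conclude that

$$u_l^2\ge\frac{U^2d_l}{CN},\qquad|c_l|\le\frac{U^2}{d_l}.\tag{10}$$

We need two classical results. Schottky's theorem [12] states that a holomorphic $f$ in the unit disc which omits $0$ and $1$ satisfies $\log|f(z)|\le(7+\log^+|f(0)|)(1+|z|)/(1-|z|)$. A special case of Levinson's theorem [13] states that holomorphic functions on a rectangle which are bounded by $\exp(C/|\operatorname{Im}\lambda|)$ form a locally bounded family.

**Lemma 1.** *Let $f_N$ be holomorphic on $\{\operatorname{Re}\lambda>0\}$, or on $\{|\lambda|>1\}$, and real on the real axis. Suppose that the $f_N$ omit two fixed real values off the axis, and are bounded at one nonreal point. Then they are locally bounded on the whole domain.*

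*Proof.* Schottky's theorem, along chains of discs, gives local bounds off the axis. Applied to discs tangent to the axis, it gives $\log|f_N|\le C/|\operatorname{Im}\lambda|$ near each real point. Now use Levinson's theorem. ∎

**Lemma 2.** *For each $\varepsilon>0$, the number of eigenvalues of $S$ in $[\varepsilon U,U/\varepsilon]$ stays bounded.*

*Proof.* By Montel's theorem we may assume that $D(U\lambda)$ converges in the upper half plane, possibly to $\infty$. Suppose the limit is a finite constant. By Lemma 1 the convergence is then uniform on $|\lambda|=2$. The mean over that circle is $D(\infty)=2$, so the constant is $2$. In particular, the limit is not identically $D_0$ or $-2$.

By Eq. (7),

$$\frac{\det(U\lambda-S)}{\det(U\lambda-J)}=\frac{D_0-2}4\cdot\frac{D(U\lambda)+2}{D_0-D(U\lambda)}.$$

These functions are holomorphic for $\operatorname{Re}\lambda>0$, and they omit $[0,1)$ off the axis. By Lemma 1 they converge in the right half plane, and the limit is not identically zero. Hurwitz's theorem bounds the number of zeros in $[\varepsilon,1/\varepsilon]$. ∎

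**Lemma 3.** *$U/N$ is bounded away from zero.*

*Proof.* Suppose that $U/N\to0$. We construct many test vectors for $S$, contradicting Lemma 2.

We have $\sum u_l=-\operatorname{tr}J\ge0$, and Eq. (10) gives $\sum|u_l|\ge NU/C$. So for some fixed $\delta>0$, at least $\delta N$ indices have both $u_l>0$ and $d_l\ge\delta N$.

Cut the range $d_l\ge\delta N$ into blocks of length $\lceil C_1(U+1)\rceil$, with $C_1$ a large constant. By Eqs. (9) and (10), each block has a number $u$, comparable to $U$, such that throughout the block

$$|u_l|=u(1+o(1)),\qquad r_l=r(1+o(1)),\qquad c_l=o(r),\qquad\text{where }r=\sqrt{u^2+1/4}.$$

Let $q=\lceil3r\rceil$. Call a block good if at least $20q$ of its $u_l$ are positive. If $C_1$ is large enough, the number of good blocks tends to infinity.

Take a real sequence $\eta$ which is supported in one block and has sum zero. Put $y_j=\sum_{l<j}\eta_l$. Vary the polygon so that $r_j^2/2$ changes at the rate $y_j$, and hence $c_l$ at the rate $\eta_l$. Differentiating Eq. (4), we find that the phases change at the rates

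$$v_l=\frac{\eta_l}{u_l}+\sum_{j\le l}m_jy_j,\qquad m_j=\frac1{r_j^2}\Big(\frac{c_{j-1}+1/2}{u_{j-1}}-\frac{c_j-1/2}{u_j}\Big).$$

If $\sum m_jy_j=0$, the polygon does not move outside the block. Then $\sum z_lv_l=0$, so that $Sv=Jv=-\eta$. Summation by parts gives

$$v\cdot Sv=Q(\eta):=-\sum_l\frac{\eta_l^2}{u_l}+\sum_jm_jy_j^2.$$

To estimate sums of the $m_j$, we group the terms that contain the same $u_j$ and use

$$\frac{c_j+1/2}{r_{j+1}^2}-\frac{c_j-1/2}{r_j^2}=\frac{(r_j^2+r_{j+1}^2)/2-2c_j^2}{r_j^2r_{j+1}^2}=\frac{1+o(1)}{r^2}.$$

With $\sigma_j=\operatorname{sgn}u_j$, and for $l<k$ in the block, this gives

$$ur^2\sum_{l<j\le k}m_j=\frac{\sigma_l+\sigma_k}2+\sum_{l<j<k}\sigma_j+o(r).\tag{11}$$

The right side is $O(r)$, and so is the length of the block. Hence $\|v\|\le C\|\eta\|/u$.

There are two ways to obtain $uQ(\eta)\ge\|\eta\|^2/2$.

- Suppose a run of positive $u_j$ is flanked by negative $u_l$ and $u_k$. Take $\eta_l=1$ and $\eta_k=-1$. By Eq. (11), $uQ\ge2-o(1)$.
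- Suppose $2q$ consecutive $u_j$ are positive. Take $\eta=1$ on the first $q$ of them and $\eta=-1$ on the rest. Then $\sum y_j^2\ge2q^3/3$. Apply Eq. (11) to the level sets of $y^2$ to get $uQ\ge-2q+2q^3/(3r^2)-o(q)\ge2q$.

A good block contains either five maximal positive runs or one run of length at least $4q$. In both cases it carries two such sequences on disjoint intervals. The form $Q$ is additive on them, and some nonzero combination has $\sum m_jy_j=0$.

Each good block therefore supplies a nonzero $v$ with

$$v\cdot Sv\ge\varepsilon\big(U\|v\|^2+\|Sv\|^2/U\big),$$

for a fixed $\varepsilon>0$. Both $v$ and $Sv$ are supported in the block, so the inequality holds on the span of all these vectors. But $\lambda-\varepsilon(U+\lambda^2/U)$ is negative outside $[\varepsilon U,U/\varepsilon]$. So $S$ has at least as many eigenvalues in this interval as there are good blocks. This contradicts Lemma 2. ∎

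#### 2. The limiting curve and the threshold

We have $U^2\le\max r_l^2\le r_0^2+N(2r_0+1)$, so $r_0\ge N/C$. Since $r_l^2$ is concave and $r_N>r_0$, all the $r_l$ are at least $r_0$.

Next consider

$$f_N(\lambda)=\frac{\prod_l(N\lambda+u_l)}{\det(N\lambda-J)}=\frac{D_0-2}{D_0-D(N\lambda)}.\tag{12}$$

Since $\|M(N\lambda)-1\|\le e^{1/|\operatorname{Im}\lambda|}-1$, this is close to $1$ when $\operatorname{Im}\lambda$ is large. By Lemma 1, $f_N$ converges in the right half plane to a holomorphic $f\not\equiv0$. By Hurwitz's theorem, only boundedly many $u_l$ lie below $-\varepsilon N$, for each $\varepsilon>0$. By Eq. (10), *all but $o(N)$ of the $u_l$ are positive.*

Put $x=l/N$ and divide all lengths by $N$. By Helly's selection theorem, $c_l/N$ converges almost everywhere to a nonincreasing function $c(x)$. Rotate so that $P_0>0$. The polygons then converge to a curve $P=re^{-i\psi}$, with

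$$r^2=r_0^2+2\int_0^xc,\qquad u=\sqrt{r^2-c^2},\qquad\psi=\int_0^x\frac u{r^2}.$$

Here $u>0$ on $(0,1)$, and the edge directions converge in measure to $z=P/(c+iu)$. Because $P(1)=\mu P(0)$, we have $\psi(1)=T=2\pi w$ for an integer $w\ge1$.

Where $r$ increases we have $0<c\le r_0$, so that $d\psi\ge\sqrt{r^2/r_0^2-1}\,dr/r$. Integrating gives $2\pi w\ge A(\mu)$. Since $\mu>\mu_c$,

$$w\ge2,\qquad2.052<h<h_w:=\log(2\pi w+\pi/2).\tag{13}$$

For nonreal $\lambda$, the product $M(N\lambda)$ converges to the transfer matrix over $[0,1]$ of

$$\frac{d\Xi}{dx}=-\frac{z^\perp z^T}{\lambda+u}\,\Xi.\tag{14}$$

From now on $D(\lambda)$ denotes the trace of this limit. It is holomorphic for $\operatorname{Re}\lambda>0$, and Eq. (12) gives $(D_0-D)f=D_0-2$. Therefore:

$$D(\lambda)\ne D_0\quad\text{for }\operatorname{Re}\lambda>0.\tag{15}$$

It remains to show that Eqs. (13) and (15) are incompatible.

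#### 3. Phase and gain

The jumps of $c$ are corners of the curve. We fill them in, holding $x$ and $r$ fixed, and use a parameter $\phi$ with $d\phi=d(x-c)/u$. A prime denotes $d/d\phi$. Write $c=r\sin\beta$ and $u=r\cos\beta$. Then, for a function $p$ with $0\le p\le1$,

$$x'=pu,\qquad u'=c,\qquad c'=-(1-p)u,\qquad\psi'=p\cos^2\beta,\qquad\phi=\psi-\beta.$$

So $u$ is concave, $z=-ie^{-i\phi}$, and the range of $\phi$ has length between $T$ and $T+\pi$. Putting $\Xi=\xi z-\xi'z^\perp$ turns Eq. (14) into

$$\xi''+\xi=ps\,\xi,\qquad s=\frac u{\lambda+u}.\tag{16}$$

Let $\operatorname{Im}\lambda>0$. The flux $-\operatorname{Im}(\bar\xi\xi')$ is unchanged by rotations of $\Xi$, and it increases at the rate $p|\operatorname{Im}s||\xi|^2$. Hence the transfer matrix has no eigenvalue of modulus one. Take the solution that is multiplied by the eigenvalue $\Lambda$ with $|\Lambda|>1$. Its flux is positive. With $m=\xi'/\xi$ and $k=-\operatorname{Im}m>0$, the *gain* is

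$$\gamma:=\log|\Lambda|=\int\frac{p|\operatorname{Im}s|}{2k}\,d\phi.\tag{17}$$

We follow two components of this solution:

$$\Pi=e^{i\phi}(\xi'-i\xi)=-(\Xi_1-i\Xi_2),\qquad y=c\xi-u\xi'=P\cdot\Xi.$$

Neither vanishes. Let $Y$ be the total increase of $\arg\Pi$, and let $\Theta$ be the total decrease of $\arg y$. Then $\gamma+iY$ is a holomorphic branch of $\log\Lambda$.

The ratio $-ye^{i\psi}/(r\Pi)$ takes the same value at both ends. As a function of $m$, it maps the lower half plane onto the disc with diameter $[0,1]$. So it does not wind, and

$$\Theta+Y=T.$$

Let $\Gamma(\kappa)=\kappa+\sqrt{1+\kappa^2}$. We choose an integer $n$ and a number $\kappa$ as follows:

| $w$ | $n$ | $\kappa$ |
|---|---|---|
| $2$ | $1$ | $0.97$ |
| $3$ | $1$ | $0.8$ |
| $\ge4$ | $\lfloor0.56h_w\rfloor+1$ | $1.6$ |

In every row, $2n\le w$ and $\Gamma(\kappa)h_w<2\pi n$.

**Lemma 4.** *If $\lambda=i\sigma$ with $\sigma>0$, and $\Theta=2\pi n$, then $\gamma>h$.*

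We first show that this finishes the proof. Consider $H=\gamma-h+i(Y-2\pi(w-n))$ on a quarter annulus in the first quadrant, with its lower edge raised slightly above the real axis.

- As $\lambda\to\infty$, $Y\to0$, because $\Pi'/\Pi=ps/(m-i)$. So $\operatorname{Im}H<0$ on a large arc.
- As $\lambda\to0$, $s\to1$ boundedly. For $s=1$, the function $\xi=u$ solves Eq. (16) and has $\Lambda=\mu$ and $Y=T$. So $\operatorname{Im}H>0$ on a small arc.
- By Eq. (15) and $D(\infty)=2$, we have $D<D_0$ on the positive axis. So $H\notin[0,\infty)$ on the lower edge.
- By Lemma 4, $H\notin(-\infty,0]$ on the imaginary axis.

Thus $H$ winds once about the origin, and it has a zero inside. At that point $\Lambda=\mu$ and $D=D_0$, which contradicts Eq. (15).

#### 4. Proof of Lemma 4

Divide all lengths by $\sigma$, so that $s=u/(u+i)$. If $\operatorname{Im}\zeta\ge k$, then $1/\zeta$ lies in the disc with diameter $[0,-i/k]$. Hence, for any complex $q$ with $\operatorname{Re}q\le\kappa|\operatorname{Im}q|$,

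$$-\operatorname{Im}\frac q\zeta\le\frac{|q|+\operatorname{Re}q}{2k}\le\Gamma(\kappa)\frac{|\operatorname{Im}q|}{2k}.\tag{18}$$

Let $R=\max r$. There are three cases.

**Case 1: $R\le\kappa$.** Apply Eq. (18) with $q=ps$ and $\zeta=i-m$, and integrate. This gives $2\pi n\le Y\le\Gamma(\kappa)\gamma$. So $\gamma>h_w$.

**Case 2: $\kappa|c|>0.358$ wherever $\kappa u\le2$.** Let $Z$ be a real, absolutely continuous function with $Z/u\to0$ at both ends. Put $g=c/u-Z/u^2$. The ratio of $u\xi(g-m)$ to $y$ is never negative, and it tends to $1$ at both ends. So $\arg[\xi(g-m)]$ also decreases by $\Theta$. From Eq. (16),

$$\big(\log[\xi(g-m)]\big)'=-g+\frac q{g-m},\qquad q=p\,\frac{1+iu}{1+u^2}-\frac{Z'}{u^2}+\frac{Z^2}{u^4}.$$

If $\operatorname{Re}q\le\kappa\operatorname{Im}q$, then Eq. (18) gives $2\pi n\le\Gamma(\kappa)\gamma$, and we are done.

For the rest of this case only, multiply $u,c,r$ by $\kappa$ and $Z$ by $\kappa^2$. The condition to be met is

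$$Z'\ge\frac{Z^2}{u^2}+\frac{p\,u^2(1-u)}{1+u^2/\kappa^2}.$$

By concavity, the set $\{u<2\}$ consists of an initial and a final interval, either of which may be empty. The initial one has length at most $2/0.358<5.59$. On the final one, $r\ge\mu r_0\ge0.358\mu>2.78$. So $|c|>1.93$ there, and its length is less than $1.04$. On the middle interval, where $u\ge2$, we therefore have

$$\int p\,d\phi\ge\int\psi'\,d\phi>4\pi-6.63>5.9.$$

On the initial interval, take $Z$ to be a function of $u$ which starts from zero and solves

$$0.358\,\frac{dZ}{du}=\frac{Z^2}{u^2}+u^2(1-u)_+.$$

This meets the condition, because $u'\ge0.358$. The solution starting at $u=0$ is $Z=0.358\,u(1-uf_u/f)$, where

$$f_{uu}+0.358^{-2}(1-u)_+f=0,\qquad f(0)=0,\quad f_u(0)=1.$$

It is $O(u^3)$, and it dominates the solutions that start later. The first eigenvalue of $-f_{uu}=\nu(1-u)f$ with $f(0)=f_u(1)=0$ is Greenhill's constant $7.837\ldots$ [14]. Since $0.358^{-2}<7.81$, we have $f_u>0$. So $Z$ reaches the middle interval with a value in $[0,0.716]$. The reflected construction on the final interval gives a value in $[-0.716,0]$.

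On the middle interval, $\int(1-p)u^{-2}d\phi\le1/4$. To see this, note that $1-p\le-\beta'$, and that $r$ is nondecreasing while $\beta\ge0$. So the part with $\beta\ge0$ contributes at most the initial value of $\tan\beta/r^2=\sin\beta\cos\beta/u^2$. This is at most $1/8$. The part with $\beta\le0$ is treated in the same way.

We join the two values of $Z$ by solving $Z'=(1-p)/u^2-\nu p$ with a constant $\nu$. The required constant satisfies $0\le\nu\le(1.432+0.25)/5.9<0.3$. Also $|Z|\le0.716+0.25<1$. For $u\ge2$ and $\kappa\ge0.8$, we have $u^2(u-1)/(1+u^2/\kappa^2)>0.55$. The right side of the condition is thus at most $(1-p)/u^2-0.3p$, and the condition holds.

**Case 3: all other curves.** Let

$$\Phi(t)=\sqrt{\frac t{1+t^2}},\qquad I(t)=\int_0^t\Phi,\qquad d\tau=\frac{dx}r,\qquad L=\int\Phi(r)\,d\tau.$$

The function $\Phi$ increases up to $t=1$, and $\Phi(1/t)=\Phi(t)$. Since $\Phi(t)/t$ decreases, $L\le\int\sqrt p\,\Phi(u)\,d\phi$. Since $y/\xi$ stays in the closed upper half plane, $\int k\,d\phi\le\Theta+\pi$. Now $|\operatorname{Im}s|=\Phi(u)^2$, so Eq. (17) and Cauchy–Schwarz give:

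$$L^2\le2\pi(2n+1)\gamma.\tag{19}$$

We must therefore show that $L^2>2\pi(2n+1)h$. We use the following values, correct to within $10^{-3}$:

| $t$ | $0.2$ | $0.37$ | $0.8$ | $0.97$ | $1$ | $2.1$ |
|---|---|---|---|---|---|---|
| $I(t)$ | $0.0591$ | $0.1459$ | $0.4261$ | $0.5458$ | $0.5670$ | $1.3062$ |

For $t\ge2.1$, to the same accuracy, $I(t)=2\sqrt t-1.6944+\frac13t^{-3/2}-\frac3{28}t^{-7/2}$.

Let $[0,\Sigma]$ be the range of $\tau$. We have $T=\int\cos\beta\,d\tau$, $h=\int\sin\beta\,d\tau$ and $d\tau\le d\phi$. So

$$\sqrt{T^2+h^2}\le\Sigma\le T+\pi.$$

Also $dr/d\tau=c\le r_0$, and $r$ is concave in $\tau$.

Put $c_*=0.358/\kappa$ and $r_*=2.032/\kappa$. Since Case 2 fails, some point has $|c|\le c_*$ and $r\le r_*$. It follows that $r_0\le r_*$, and that $c\le c_*$ wherever $r>r_*$. Indeed, this is clear if $c\ge0$ at that point. If $c<0$ there, then $\mu r_0\le r_*$, so $c\le r_0<c_*$ everywhere.

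Replace $r(\tau)$ by its increasing rearrangement. This preserves $L$, the concavity and both bounds on the slope. Now $r$ rises from $r_0$ to $R\ge\mu r_0$, and $R>\kappa$. By concavity, the mean of $\Phi(r)$ over $\{r\le1\}$ is at least $I(t)/t$, with $t=\min(1,\kappa)$. This exceeds $0.53$ in all cases, and it exceeds $0.56$ when $w=2$.

*Three or more turns.* Let $t$ be the length of $\{r\le1\}$, and let $\Sigma_0\le\Sigma$. If $t\le\Sigma_0$, then $L\ge0.53t+\int_0^{\Sigma_0-t}\Phi(r_*+c_*\tau)d\tau$. This is concave in $t$. So in any case

$$L\ge\min\Big\{0.53\,\Sigma_0,\ \frac{I(r_*+c_*\Sigma_0)-I(r_*)}{c_*}\Big\}.$$

For $w=3$, take $\Sigma_0=18.96$. Then $L>7.55>\sqrt{6\pi h_3}$.

For $w\ge4$, take $\Sigma_0=T$ and use $\Phi(r)\ge(1+r)^{-1/2}$ for $r\ge1$. The second entry is then at least $2T/(\sqrt{2.27}+\sqrt{2.27+0.224T})$. So $L^2\ge5.3T$. This suffices, because $5.3w>(2n+1)h_w$ for all $w\ge4$.

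*Two turns, with $r_0\le0.37$.* Here $\Sigma>12.73$ and $\sqrt{6\pi h_2}<7.07$. If $r(12.73)\le2.8$, then $L\ge0.56\times12.73>7.1$, because $\Phi(2.8)>0.56$.

Otherwise, let the line $a(1+\tau)$ cross $r$ at the level $1$. The ratio $r/(1+\tau)$ is nonincreasing, by concavity and the slope bound $r_0$. So $0.2\le a\le0.37$, and $r$ always lies between the line and $1$. Hence

$$L\ge\int_1^{13.73}\Phi(at)\,dt.$$

The function $\Phi(e^v)=(2\cosh v)^{-1/2}$ is log-concave. So the integral, being a convolution of log-concave functions, is log-concave in $\log a$. At $a=0.2$ and $a=0.37$ it exceeds $8.1$ and $7.2$, respectively. Thus $L>7.2$.

*Two turns, with $r_0>0.37$.* Here $c_*<0.37$ and $r_*<2.1$. Compare $r$ with the broken line which starts at $r_0$, rises with slope $r_0$ to the level $2.1$, and continues with slope $0.37$. The break is at $t=2.1/r_0-1<4.7$. The final value is $E=2.1+0.37(\Sigma-t)\ge R$. Thus $\mu\le(1+t)E/2.1$. Since $\Sigma\le5\pi$, this forces $t>1.1$.

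The function $r$ spends at least as long as the broken line in every range of levels within $[r_0,R]$. During its extra time $\Phi\ge\Phi(R)$, because $r_0R\ge\mu r_0^2>1$. The broken line spends its extra time above $R$, where $\Phi\le\Phi(R)$. So $L$ is at least the integral of $\Phi$ along the broken line.

The function $\int_{r_0}^{2.1}(\Phi-0.67)$ is concave for $r_0\in[0.37,1]$ and positive at both ends. Therefore

$$L\ge L_0:=0.67t+\frac{I(E)-I(2.1)}{0.37},\qquad\sqrt{6\pi h}\le L_1:=\Big[6\pi\log\frac{(1+t)E}{2.1}\Big]^{1/2}.$$

We have $\partial_\Sigma L_0=\Phi(E)>0.6/E>\partial_\Sigma L_1$. So it is enough to compare the two at $\Sigma=12.73$. Both are concave in $t$ on $[1.1,4.7]$. The endpoint values of $L_0$ are $6.360$ and $7.289$. At $t=3$, $L_1$ has value $6.705$ and slope $0.2602$. Hence

$$L_0\ge6.05+0.26t>5.93+0.26t\ge L_1.$$

This proves Lemma 4, and with it part (b). ∎

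## V. DISCUSSION

The threshold has a geometric meaning. In a locked state, the field felt along the hierarchy traces a spiral. The spiral must return to its initial direction after growing by the factor $1/b$. In a large population it can grow by at most $7.7897\ldots$ in one turn. Weaker feedback therefore requires two turns or more. Such a spiral amplifies some disturbance by more than the feedback attenuates it, and returns it with the phase needed for growth.

For fixed $N$, a stable state of the one-way model persists for sufficiently small $b$. So $N_0$ in part (b) must diverge as $b\to0$, and the limits $b\to0$ and $N\to\infty$ do not commute. Our compactness argument gives no value for $N_0$. We have also not treated the single value $b=b_c$.

The theorem concerns complete locking and local stability. We have not determined the basin of the state in part (a). Part (b) does not exclude partial locking, or a common mean frequency with oscillating phase differences. Finding the attractors for $b<b_c$ is a natural next problem.

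For the learning problem of [5], the result suggests that weakening the backward synapses helps only up to a point. In Eq. (2), a large Type 1 population can hold a fixed pattern of phases if those synapses are slightly weakened. It cannot if they are reduced to a fixed positive fraction below about 13 percent of the forward strength.
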